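# On second order linear programming approximations of stable singularly perturbed optimal control problems with long run average criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct near optimal controls for singularly perturbed (SP) problems with long run average criteria and no state constraints. The data are assumed to have Lipschitz state derivatives and to satisfy Lyapunov type contraction conditions. The controls come from semi-infinite linear programming (LP) problems whose test polynomials, of degree $M$ in the fast variables and $N$ in the slow ones, are evaluated at a point shifted along the adjoint variable. For weakly coupled systems satisfying the stability conditions of Gaitsgory, Manic and Rossomakhine, an averaged problem of this kind gives controls with error $O(N^{-2}+M^{-2}+\epsilon^{2/3})$. Under a pointwise contraction condition, which permits full coupling, an $\epsilon$-dependent problem gives periodic controls with error $O(N^{-2}+M^{-2})$, uniformly in small $\epsilon$. An example shows that these orders are exact for the optimal values of the LP problems, and that the error without the shift can be at least of order $N^{-1}+M^{-1}+\epsilon^{2/3}$.

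## 1. Introduction and preliminaries

When fast oscillations improve the performance of an SP control system, its limit behaviour is described by an averaged system whose controls are occupational measures [8, 10, 12]. Gaitsgory and Rossomakhine [11] proposed to compute near optimal controls from semi-infinite LP approximations of the averaged problem.

Gaitsgory, Manic and Rossomakhine [9] developed this approach for long run average criteria. Their Theorems 5.8 and 6.3 give, for stable weakly coupled systems, controls whose error vanishes in the iterated limit $\epsilon\to0$, $M\to\infty$, $N\to\infty$. No rate is obtained. The theorems also require Assumptions 5.1, 5.3 and 5.5–5.7 of [9], which concern the unknown optimum and the computed feedbacks: uniqueness, recurrence, ergodicity, and Lipschitz bounds uniform in $N,M$.

Rates are known for neighbouring questions. Korda, Henrion and Jones [14] obtained a slow rate for sum-of-squares approximations of discounted problems. For two-scale convex Hamilton–Jacobi equations, Han and Jang [13], following Burago [4] and Tran and Yu [19], obtained the rate $\sqrt\epsilon$, which is optimal for Lipschitz data.

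For data with Lipschitz state derivatives, we improve Theorem 6.3 of [9] in two ways.

* Under the weak coupling and stability conditions of that theorem, we remove all assumptions on optimal solutions and obtain the error $O(N^{-2}+M^{-2}+\epsilon^{2/3})$ (Theorem 5.1). The LP problem has as many constraints as that of [9].
* Under a pointwise contraction condition, we remove both weak coupling and the term in $\epsilon$ (Theorem 5.2). The number of constraints is independent of $\epsilon$.

The LP problem of [9] has to be modified, since its value is in general only first order accurate (Proposition 5.3). The modification adds adjoint variables to the domain of the measures. Our controls are open loop and are built from primal solutions. We make no claim about the dual feedback of [9].

The shift is the one underlying the Lasry–Lions regularization [15]. Linear canonical transformations have been used to gain convexity in [2]. Lemma 4.1 is akin to the variational principles of [3, 7] and to the error bounds of [18]. Smoothing a closed measure into a flow is a classical device [1], the cutting argument in Lemma 2.4 follows [4, 19], and the exponent $2/3$ in the example arises as in [16].

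Section 2 states the assumptions and Section 3 introduces the LP problems. Controls of the averaged and SP systems are constructed in Sections 4 and 5, the latter ending with the example. Sections 6 and 7 contain the proofs of the theorems.

We close this section with notation and some known facts. The letters $N,M\ge1$ bound the degree of a polynomial in each variable (in [9] they count test functions). Constants $C,c_0>0$ do not depend on $N,M,\epsilon$. Measures converge in the weak\* sense.

**(F1)** Given $k$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $k$ subintervals has measure $\alpha$ for each of them [17].

**(F2)** For each $k\ge1$ there is an even, strictly positive trigonometric polynomial $\Phi_k$ of degree at most $k$ with $\int_{-\pi}^\pi\Phi_k=1$ and $\int_{-\pi}^\pi\theta^2\Phi_k\le Ck^{-2}$. It is the Jackson kernel [6] mixed with the uniform density, the latter with weight $k^{-2}$.

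**(F3)** A polynomial $q$ of degree at most $k$ satisfies $\sqrt{1-t^2}\,|q'(t)|\le k\max_{[-1,1]}|q|$ on $[-1,1]$, and $\max_{[-1,1]}|q(t)-|t||\ge c_0/k$ (Bernstein; see [6]).

We also use *chattering*. On a finite interval, a relaxed control $\sum_i\lambda_i(t)\delta_{u_i}$ is approximated by cycling rapidly through the $u_i$ with durations proportional to $\lambda_i$. Trajectories and integral costs then converge, uniformly for initial states in a compact set.

## 2. Singularly perturbed and averaged optimal control problems

Consider the system
$$\epsilon y'=f(u,y,z),\qquad z'=g(u,y,z),\qquad u(t)\in U,\tag{2.1}$$
where $y\in\mathbb R^m$, $z\in\mathbb R^n$ and $U$ is a compact metric space. With $x=(y,z)$, $F=(f,g)$ and $D_\epsilon=\operatorname{diag}(\epsilon I_m,I_n)$, it reads $D_\epsilon x'=F(u,x)$. Let $Y,Z$ be nonempty compact sets, and put
$$V^*(\epsilon)=\inf\ \liminf_{T\to\infty}\frac1T\int_0^TG(u,y,z)\,dt,$$
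the infimum being over all controls and all initial states in $Y\times Z$. For a given control and initial state, $J_\epsilon(u)$ denotes the corresponding upper limit.

The constraint $x(t)\in Y\times Z$ is not imposed. Imposing it can only increase $V^*(\epsilon)$. Hence our estimates hold for the constrained problem whenever the constructed trajectory satisfies the constraint, which is what Theorem 6.3 of [9] assumes of its own trajectory.

**Assumption 2.1** (in force throughout). The functions $F,G,F_x,G_x$ are continuous, $F_x$ is bounded, and $F_x,G_x$ are Lipschitz in $x$, uniformly in $u$.

We use one of two stability assumptions. The symbol $\Delta$ denotes the increment between two arbitrary states, the control being the same.

**Assumption 2.2.** (i) $f=f(u,y)$, and $\Delta y\cdot A_1\Delta f\le-|\Delta y|^2$ for a symmetric positive definite $A_1$. The set $Y$ is forward invariant for the *associated system* $y'=f(u,y)$.

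Each periodic control then has a unique periodic response, which lies in $Y$. Let $W_0$ be the closed convex hull of the occupational measures of these periodic pairs. Put $\tilde g(\mu,z)=\int g\,d\mu$ and $\tilde G(\mu,z)=\int G\,d\mu$.

(ii) $\Delta z\cdot A_2\Delta\tilde g\le-|\Delta z|^2$ for a symmetric positive definite $A_2$ and all $\mu\in W_0$. The set $Z$ is forward invariant for the *averaged system*
$$z'=\tilde g(\mu(t),z),\qquad \mu(t)\in W_0.\tag{2.2}$$

Since $W_0$ is contained in the set $W$ of [9], these conditions hold in the setting of Section 6 of [9].

**Assumption 2.3.** (i) There are symmetric positive definite $A_1,A_2$ and a matrix $B$ such that
$$\Delta y\cdot A_1\Delta f+\Delta z\cdot(B^T\Delta f+A_2\Delta g)\le-|\Delta x|^2 .$$
(ii) For small $\epsilon$, the distance from every solution of (2.1) to $Y\times Z$ tends to zero.

Part (i) holds, for instance, for weakly coupled systems satisfying Assumption 2.2(i) in which the fields $g(u,y,\cdot)$ contract a common quadratic norm at a uniform rate: take $B=0$ and rescale $A_1,A_2$. This covers the numerical example of [9].

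Under Assumption 2.2, a periodic control of (2.2) has a unique periodic trajectory, which lies in $Z$ and attracts all others. Let $\tilde V$ be the infimum of the mean cost over periodic piecewise constant controls of (2.2). Theorem 5.1 shows that $\tilde V=\lim_{\epsilon\to0}V^*(\epsilon)$.

**Lemma 2.4.** *Let Assumption 2.2(i) hold, and let $\chi:U\times Y\to\mathbb R^k$ be continuous and $L$-Lipschitz in $y$. Consider the inequality*
$$\Big|\int_0^S\chi(u(\tau),y(\tau))\,d\tau-S\int\chi\,d\mu\Big|\le C(L+1),\tag{2.3}$$
*where $C$ depends only on $k$ and the associated system.*

*(i) Every pair of the associated system starting in $Y$ satisfies (2.3) for some $\mu\in W_0$.*

*(ii) For any $\mu\in W_0$, $S>0$ and $y_0\in Y$, some pair starting at $y_0$ satisfies (2.3).*

*Proof.* Responses to the same control approach each other exponentially. For (i), compare with the periodic response to the $S$-periodic extension of the control.

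For (ii), concatenate long runs of periodic controls to obtain a pair on $[0,S']$, $S'\ge S$, along which the mean of $\chi$ is within $1/S$ of $\int\chi\,d\mu$. Apply (F1) to Lebesgue measure and to the components of $\chi$, made positive by adding a constant. This gives at most $k+1$ intervals, of total length $S$, on whose union $\chi$ has the same mean. Concatenate the corresponding controls, starting from $y_0$. Each piece contributes an error of at most $CL$. ∎

## 3. Shifted approximating semi-infinite LP problems

Under Assumptions 2.2 and 2.3, respectively, put
$$P=\begin{pmatrix}\beta A_1&0\\0&A_2\end{pmatrix},\qquad\qquad P=\begin{pmatrix}A_1&\epsilon B\\B^T&A_2\end{pmatrix}.$$
In the second case, for small $\epsilon$, the matrices $P,P^{-1}$ are bounded, $Q=PD_\epsilon$ is symmetric, and
$$Q\ge c_0D_\epsilon,\qquad \Delta x\cdot P\Delta F\le-\tfrac12|\Delta x|^2.\tag{3.1}$$

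For $p=(p_y,p_z)\in[-R,R]^{m+n}$, let $H(u,x,p)=G(u,x)+p\cdot F(u,x)$. The shifted state, velocity and cost are the following functions of $(u,x,p)$:
$$w=x-\sigma P^{-T}p,\qquad v=F+\sigma P^{-1}H_x,\qquad c=H-p\cdot v.\tag{3.2}$$
We write $w=(w_y,w_z)$ and $v=(v_y,v_z)$ for their components. The parameters are fixed once, in this order: $R$ large, $\sigma>0$ small, $\beta\ge1$ large. The thresholds appear in the proofs and do not depend on $N,M,\epsilon$.

**The shifted SP problem** (under Assumption 2.3). Minimize $\int c\,d\gamma$ over probability measures on $U\times Y\times Z\times[-R,R]^{m+n}$ such that
$$\int\nabla\psi(w)\cdot D_\epsilon^{-1}v\,d\gamma=0\tag{3.3}$$
for all polynomials $\psi$ of degree at most $M$ in $w_y$ and $N$ in $w_z$. Denote the value by $G^{N,M}_\sigma(\epsilon)$.

**The shifted averaged problem** (under Assumption 2.2). Let $\mathcal F_M$ be the set of triples $(\mu,z,p_z)$ in which $z\in Z$, $p_z\in[-R,R]^n$, and $\mu$ is a probability measure in $(u,y,p_y)\in U\times Y\times[-R,R]^m$ with
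$$\int\nabla\phi(w_y)\cdot v_y\,d\mu=0\qquad(\deg\phi\le M).\tag{3.4}$$
Minimize $\int(\int c\,d\mu)\,d\nu$ over probability measures $\nu$ on $\mathcal F_M$ such that
$$\int\nabla\psi(w_z)\cdot\Big(\int v_z\,d\mu\Big)d\nu=0\qquad(\deg\psi\le N).\tag{3.5}$$
Denote the value by $\tilde G^{N,M}_\sigma$.

For $\sigma=0$ the variable $p$ drops out, and this is the approximating averaged problem of [9] with polynomial test functions.

**Proposition 3.1.** *For $R$ large, both problems are feasible under their respective assumptions, and*
$$G^{N,M}_\sigma(\epsilon)\le V^*(\epsilon),\qquad \tilde G^{N,M}_\sigma\le\tilde V.$$

*Proof.* Let Assumption 2.3 hold and take a solution of (2.1). After discarding an initial interval, it stays within distance one of $Y\times Z$. Solve $D_\epsilon p'=-H_x$ on $[0,T]$ with $p(T)=0$, and put $\xi=P^{-T}p$. Since $D_\epsilon P^T=Q$, we have $Q\xi'=-H_x$. Hence
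$$D_\epsilon w'=v,\qquad c-G=\tfrac\sigma2(\xi\cdot Q\xi)',\qquad \tfrac12(\xi\cdot Q\xi)'\ge\tfrac12|\xi|^2-C|\xi|.\tag{3.6}$$

The last inequality, read backwards in time, gives $\xi\cdot Q\xi\le C$. By (3.1), $p_z=\epsilon B^T\xi_y+A_2\xi_z$ is bounded. The same computation for $\epsilon p_y'=-f_y^Tp_y-g_y^Tp_z-G_y$, with $A_1$ in place of $P$, bounds $p_y\cdot A_1^{-1}p_y$. Choose $R$ above these bounds.

Let $T\to\infty$ along a sequence realizing the lower limit of the cost. By (3.6), any limit of the occupational measures of $(u,x,p)$ is feasible and has that cost. This proves the first inequality.

Now let Assumption 2.2 hold. Note that $H_z$ does not depend on $p_y$. Take a periodic pair $(\mu(t),z(t))$ of (2.2), and let $p_z$ be the periodic solution of $p_z'=-\int H_z\,d\mu(t)$. It exists and is uniformly bounded, since this equation contracts backwards in time, as above.

For fixed $(z,p_z)$, a periodic pair of the associated system likewise has a bounded periodic adjoint, $p_y'=-H_y$. By the analogue of (3.6), the occupational measure $\mu^*$ of $(u,y,p_y)$ satisfies (3.4) and
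$$\int p_y\cdot(f-v_y)\,d\mu^*=0 .$$
Taking convex combinations and limits, every $\mu\in W_0$ is the marginal of a measure $\mu^*$ with these two properties. The correspondence has a closed graph, so $\mu^*(t)$ can be chosen measurably. Then
$$w_z'=\int v_z\,d\mu^*(t),\qquad \int c\,d\mu^*(t)=\tilde G(\mu(t),z(t))+\tfrac\sigma2(p_z\cdot A_2^{-1}p_z)'.$$
Thus the occupational measure of $(\mu^*,z,p_z)$ is feasible, and its cost is the mean cost of the pair. ∎

Both problems have optimal solutions by compactness. By Carathéodory's theorem, these can be taken finitely supported, including the inner measures $\mu$. We always use such solutions.

## 4. Construction of near optimal controls of the averaged problem

The next two lemmas will be applied to the SP, associated and averaged systems. We therefore state them for a general system $Dx'=F(u,x)$ in $\mathbb R^r$ with cost $G$, keeping the notation (3.2). We suppose that:

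* $D$ is diagonal with entries in $(0,1]$, and $PD$ is symmetric positive definite;
* $F$ is $L$-Lipschitz in $x$, and $\Delta x\cdot P\Delta F\le-\frac12|\Delta x|^2$;
* $H_x$ is $K$-Lipschitz in $x$ for $p\in[-R,R]^r$, and $\sigma\le1/(2K)$.

**Lemma 4.1.** *Let $\bar w,\bar v,\bar H,\bar H_x$ be the values of $w,v,H,H_x$ at $(u,\bar x,p)$. For all $x,e,s\in\mathbb R^r$,*
$$\begin{aligned}G(u,x)&+\frac1\sigma(x-\bar w-e)\cdot P\big(F(u,x)-\bar v-s\big)+\frac{|x-\bar x|^2}{8\sigma}\\&\le\bar H-p\cdot(\bar v+s)+e\cdot\bar H_x+\frac{C_0}\sigma(|e|^2+|s|^2),\end{aligned}\tag{4.1}$$
*where $C_0$ depends only on $\|P\|$ and $L$.*

*Proof.* Put $\Delta x=x-\bar x$ and $\Delta F=F(u,x)-F(u,\bar x)$. By (3.2), the first two terms on the left add up to
$$H(u,x,p)-\Delta x\cdot\bar H_x-p\cdot(\bar v+s)+e\cdot\bar H_x+\frac1\sigma(\Delta x-e)\cdot P(\Delta F-s).$$
Taylor's formula gives $H(u,x,p)-\Delta x\cdot\bar H_x\le\bar H+|\Delta x|^2/(4\sigma)$. Young's inequality gives
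$$(\Delta x-e)\cdot P(\Delta F-s)\le-\tfrac38|\Delta x|^2+C_0(|e|^2+|s|^2).\qquad∎$$

The coefficients of the terms linear in $e,s$ on the right of (4.1) do not depend on the actual state $x$. An even smoothing kernel therefore reduces these terms to second order.

**Lemma 4.2.** *Let $X$ be compact. Take finitely many points $(u_i,x_i,p_i)$ with $x_i\in X$ and $p_i\in[-R,R]^r$, positive weights $\alpha_i$ of sum one, and vectors $v_i$ in a fixed bounded set. Let $w_i,\bar v_i,H_i$ be the values of $w,v,H$ at these points. Suppose that*
$$\sum_i\alpha_i\nabla\psi(w_i)\cdot D^{-1}v_i=0\tag{4.2}$$
*for all polynomials of degree at most $n_l\ge1$ in the $l$-th variable. Put*
$$\kappa=\sum_ln_l^{-2},\qquad \Lambda=\sum_i\alpha_i\Big(H_i-p_i\cdot v_i+\frac{2C_0}\sigma|v_i-\bar v_i|^2\Big).$$

*(i) There are a random relaxed control $\sum_i\lambda_i(t)\delta_{u_i}$ and a random function $\ell(t)$, with $\mathbb E\lambda_i(t)=\alpha_i$ and $\mathbb E\ell(t)\le\Lambda+C\kappa$, such that every solution starting in $X$ satisfies*
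$$\int_0^T\sum_i\lambda_i\Big(G(u_i,x)+\frac{|x-x_i|^2}{8\sigma}\Big)dt\le C+\int_0^T\ell\,dt\qquad(T>0).\tag{4.3}$$

*(ii) If all periodic solutions lie in $X$, some periodic piecewise constant control with values among the $u_i$ has mean cost at most $\Lambda+C\kappa$ from every initial state.*

*The constant $C$ is uniform in $D$, in the degrees, in the number of points, and in $P$ as long as $P,P^{-1}$ are bounded.*

*Proof.* Fix $\varrho$ such that all possible $w_i$ lie in $[-\varrho/2,\varrho/2]^r$. On the torus $(\mathbb R/2\pi\mathbb Z)^r$, define
$$\Pi(\theta)=\varrho(\cos\theta^1,\dots,\cos\theta^r).$$
Each $w_i$ has $2^r$ preimages, which differ by changes of signs. Replace each point by $2^r$ copies of equal weight, one for each preimage $\theta_i$. This changes neither the hypothesis nor the conclusion. The diagonal matrices $\Pi'(\theta_i)$ have bounded inverses.

With $\Phi(\theta)=\prod_l\Phi_{n_l}(\theta^l)$, set
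$$\vartheta_i=\Pi'(\theta_i)^{-1}D^{-1}v_i,\qquad \rho(\theta)=\sum_i\alpha_i\Phi(\theta-\theta_i),\qquad \lambda_i(\theta)=\frac{\alpha_i\Phi(\theta-\theta_i)}{\rho(\theta)},$$
and consider the smooth flow
$$\theta'=\sum_i\lambda_i(\theta)\vartheta_i.\tag{4.4}$$

For fixed $\theta$, the average of $\Phi(\theta-\cdot)$ over changes of signs is a trigonometric polynomial that is even in each variable. It therefore equals $\psi\circ\Pi$ for a polynomial $\psi$ allowed in (4.2). For this $\psi$, (4.2) becomes
$$\sum_i\alpha_i\nabla\Phi(\theta-\theta_i)\cdot\vartheta_i=0 .$$
Thus $\rho$ is an invariant probability density of (4.4). Draw $\theta(0)$ from $\rho$ and put $\lambda_i(t)=\lambda_i(\theta(t))$.

Define
$$e_i(\theta)=\Pi(\theta)-w_i,\qquad \hat e_i(\theta)=\big(\Pi'(\theta)\Pi'(\theta_i)^{-1}-I\big)v_i .$$
Diagonal matrices commute, so $\hat w=\Pi(\theta(t))$ satisfies $D\hat w'=\sum_i\lambda_i(v_i+\hat e_i)$. The functions $e_i,\hat e_i$ vanish at $\theta_i$, and their first two derivatives are bounded independently of $D$. Since $\Phi$ is even, (F2) and Taylor's formula give
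$$|\mathbb E\lambda_ie_i|+|\mathbb E\lambda_i\hat e_i|+\mathbb E\lambda_i(|e_i|^2+|\hat e_i|^2)\le C\alpha_i\kappa.\tag{4.5}$$

Apply (4.1) at the $i$-th point with $e=e_i$ and $s=v_i-\bar v_i+\hat e_i$, multiply by $\lambda_i$, and sum. Call the resulting right-hand side $\ell$. It depends only on $\theta(t)$, and $\mathbb E\ell\le\Lambda+C\kappa$ by (4.5). The middle terms on the left add up to the time derivative of
$$\frac1{2\sigma}(x-\hat w)\cdot PD(x-\hat w),$$
which is nonnegative and initially at most $C$. Integration proves (4.3).

For (ii), take $T=1/\kappa$ and choose $\theta(0)$ with $\int_0^T\ell\,dt\le T(\Lambda+C\kappa)$. Chattering gives a piecewise constant control whose cost on $[0,T]$ is at most $T(\Lambda+C\kappa)+C+1$ from every point of $X$. Extend it periodically. By contraction it has a periodic solution, which lies in $X$ and attracts all other solutions. ∎

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold. Any finitely supported optimal solution of the shifted averaged problem yields a periodic piecewise constant control of (2.2) whose mean cost $\bar V$ satisfies*
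$$\tilde G_\sigma^{N,M}\le\tilde V\le\bar V\le\tilde G_\sigma^{N,M}+C(N^{-2}+M^{-2}).$$

*Proof.* See Section 6. ∎

## 5. Construction of near optimal controls of the SP problem

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. There are $C,\epsilon_0>0$ such that the following is true for all $N,M\ge1$, all $0<\epsilon\le\epsilon_0$ and every initial state in $Y\times Z$. The averaged control of Theorem 4.3 can be converted into a control $u_\epsilon$ of (2.1) with*
$$\tilde V-C\epsilon^{2/3}\le V^*(\epsilon)\le J_\epsilon(u_\epsilon)\le\bar V+C\epsilon^{2/3}.\tag{5.1}$$
*Consequently, $|V^*(\epsilon)-\tilde V|\le C\epsilon^{2/3}$ and*
$$J_\epsilon(u_\epsilon)-V^*(\epsilon)+\big|V^*(\epsilon)-\tilde G^{N,M}_\sigma\big|\le C\big(N^{-2}+M^{-2}+\epsilon^{2/3}\big).$$

*Proof.* Estimate (5.1) is proved in Section 7. The consequences follow from Theorem 4.3, the first by letting $N,M\to\infty$. ∎

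**Theorem 5.2.** *Let Assumptions 2.1 and 2.3 hold. There are $C,\epsilon_0>0$ such that the following is true for all $N,M\ge1$ and $0<\epsilon\le\epsilon_0$. Any finitely supported optimal solution of the shifted SP problem yields a periodic piecewise constant control $u_\epsilon$ such that, from every initial state,*
$$G^{N,M}_\sigma(\epsilon)\le V^*(\epsilon)\le J_\epsilon(u_\epsilon)\le G^{N,M}_\sigma(\epsilon)+C(N^{-2}+M^{-2}).$$

*Proof.* See Section 6. ∎

To test these orders, consider the system
$$\epsilon y_1'=u_1-y_1,\qquad z_1'=y_1-z_1,\qquad \epsilon y_2'=a_2-y_2,\qquad z_2'=a_3-z_2,$$
with controls $u_1,u_2,u_3\in[-1,1]$ and $a_2,a_3\in\{-2,0,2\}$, and with the cost
$$G=(1-y_1^2+z_1^2)+(u_2y_2+\tfrac12a_2^2)+(u_3z_2+\tfrac12a_3^2).$$
Assumptions 2.1–2.3 hold with $Y=[-1,1]\times[-2,2]$, $Z=[-2,2]^2$, $A_1=A_2=2I$ and $B=0$. We take $R\ge3$ and $\sigma\le1/2$.

**Proposition 5.3.** *In this example, for all $N,M\ge1$ and small $\epsilon$,*
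$$\begin{aligned}V^*(\epsilon)-\tilde G_0^{N,M}&\ge c_0(N^{-1}+M^{-1}+\epsilon^{2/3}),\\ V^*(\epsilon)-\tilde G_\sigma^{N,M}&\ge c_0(N^{-2}+M^{-2}+\epsilon^{2/3}),\\ V^*(\epsilon)-G_\sigma^{N,M}(\epsilon)&\ge c_0(N^{-2}+M^{-2}).\end{aligned}$$

*Proof.* The problem splits into the independent blocks $(y_1,z_1)$, $y_2$ and $z_2$. Products of feasible measures are feasible, so each LP value is at most the sum of the values for the blocks.

*The first block.* Consider an interval of length $h=\epsilon^{1/3}$. If $|y_1|\le1/2$ somewhere on it, then $\int(1-y_1^2)\,dt\ge c_0\epsilon$, because $|y_1'|\le2/\epsilon$. Otherwise $y_1$ has constant sign. Testing $y_1=z_1'+z_1$ against $\sin(\pi t/h)$ then gives $\int|z_1|\,dt\ge c_0h^2$, whence $\int z_1^2\,dt\ge c_0^2\epsilon$. So the optimal value of this block is at least of order $\epsilon^{2/3}$.

Its averaged LP values are at most zero. To see this, take $z_1=p_{z_1}=0$ and give equal weights to $u_1=y_1=\pm1$, with $p_{y_1}=-2y_1$. Its shifted SP value is at most its optimal value, by Proposition 3.1.

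*The scalar blocks.* Up to the time scale, each is $x'=a-x$ with cost $ux+|a|$. This cost is at least $|x|'$, so the optimal value is zero. The LP problem of degree $k\in\{N,M\}$ has $w=x-sp$, where $s=0$ in the unshifted case and $0<s\le1/4$ otherwise.

Suppose that its value exceeds $-\delta$, where $0<\delta\le1$. By the minimax theorem, some polynomial $q$ of degree less than $k$ satisfies
$$H+(q(w)-p)v\ge-\delta\qquad\text{for all }(u,a,x,p).$$
Taking $p=u=0$ and $a=\pm2$ gives $|q|\le3$ on $[-1,1]$. For $|w|\le1/2$ we may therefore take $p=q(w)$ and $x=w+sq(w)$. Minimizing over the controls, we obtain
$$|x|+q(w)x\le\delta,\qquad (2-|x|)(|q(w)|-1)\le\delta.\tag{5.2}$$

If $s=0$, add the first inequalities at $w=\pm t$. Since $|q'|\le4k$ on $[-1/2,1/2]$ by (F3), this gives $t-4kt^2\le\delta$. With $t=1/(8k)$ we get $\delta\ge1/(16k)$.

If $s>0$, then (5.2) gives $|q|\le1+2\delta$, and either $|x|\le\sqrt\delta$ or $|q+\operatorname{sign}x|\le2\sqrt\delta$. Hence $(x,q)$ is within $3\sqrt\delta$ of the graph of $-\operatorname{sign}$, completed by the vertical segment at zero. On that graph $p=q_*(x-sp)$, where
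$$q_*(w)=-\max\{-1,\min\{1,w/s\}\}.$$
Thus $|q-q_*|\le C\sqrt\delta$ on $[-1/2,1/2]$. As $q_*$ has a corner at $s$, (F3) yields $\delta\ge c_0k^{-2}$.

Adding the estimates for the three blocks proves the proposition. ∎

## 6. Proofs of Theorems 4.3 and 5.2

*Proof of Theorem 5.2.* By (3.1), Lemma 4.2 applies with $D=D_\epsilon$ and $X=Y\times Z$, uniformly in small $\epsilon$. Use the atoms of the optimal measure, with $v_i=\bar v_i$. Then (4.2) is (3.3), and $\Lambda=G_\sigma^{N,M}(\epsilon)$. Periodic solutions lie in $X$ by Assumption 2.3(ii). Lemma 4.2(ii) and Proposition 3.1 give the result. ∎

*Proof of Theorem 4.3.* Let the optimal solution have atoms $(\mu_k,z_k,p_k)$ with weights $\alpha_k$. Put $v_k=\int v_z\,d\mu_k$.

First apply Lemma 4.2(i) to the associated system and the atoms of $\mu_k$, with their own velocities $v_y$. Use the cost $G(u,y,z_k)+p_k\cdot g(u,y,z_k)$, the matrix $A_1$ and the parameter $\sigma/\beta$. Then (4.2) is (3.4), and
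$$\Lambda=\int(H-p_y\cdot v_y)\,d\mu_k=\int c\,d\mu_k+p_k\cdot v_k .$$

Along a sequence $T\to\infty$, the expected occupational measures of the relaxed pair on $[0,T]$ converge to some $\hat\mu_k$, and the expected time averages of $\sum_i\lambda_i|y-y_i|^2$ converge to some $s_k^2$. By Lemma 2.4(i) and chattering,
$$\int\chi\,d\hat\mu_k\ge\min_{\mu\in W_0}\int\chi\,d\mu$$
for every Lipschitz scalar $\chi$. Hence $\hat\mu_k\in W_0$ by separation. Moreover, (4.3) gives
$$\tilde G(\hat\mu_k,z_k)+p_k\cdot\tilde g(\hat\mu_k,z_k)-p_k\cdot v_k\le\int c\,d\mu_k+CM^{-2}-\frac{\beta s_k^2}{8\sigma}.\tag{6.1}$$

The function $v_z=g+\sigma A_2^{-1}H_z$ does not depend on $p_y$. Its Lipschitz constant $L_1$ in $y$ does not depend on $\beta$. Since the $\mathbb E\lambda_i$ are the weights of $\mu_k$, the Cauchy–Schwarz inequality gives
$$\Big|v_k-\int v_z\,d\hat\mu_k\Big|^2\le L_1^2s_k^2.\tag{6.2}$$

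Now apply Lemma 4.2(ii) to (2.2), with the points $(\hat\mu_k,z_k,p_k)$, the vectors $v_k$, the matrix $A_2$ and the parameter $\sigma$. Here (4.2) is (3.5), and $\bar v_k=\int v_z\,d\hat\mu_k$. By (6.1) and (6.2),
$$\Lambda\le\tilde G_\sigma^{N,M}+CM^{-2}+\frac1\sigma\Big(2C_0L_1^2-\frac\beta8\Big)\sum_k\alpha_ks_k^2 .$$
The last term is nonpositive if $\beta\ge16C_0L_1^2$. This proves the upper bound on $\bar V$. The other inequalities follow from Proposition 3.1 and the definition of $\tilde V$. ∎

## 7. Proof of Theorem 5.1

Put $k=\lfloor\epsilon^{-1/3}\rfloor$ and $h=1/k$, so that $\epsilon\le h^3\le8\epsilon$. Append the accumulated cost and the time to $z$. This gives a state $\mathbf z\in\mathbb R^d$, $d=n+2$, with velocity $\mathbf g=(g,G,1)$.

A *regime* is a measure-valued function $\mu(t)$ driving the equation $\mathbf z'=\int\mathbf g\,d\mu(t)$. It is *averaged* if $\mu(t)\in W_0$. It is an *SP regime* if $\mu(t)=\delta_{(u(t),y(t))}$, where $\epsilon y'=f(u,y)$ and $y(0)\in Y$.

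Matching two regimes on intervals of length $h$ leaves a total error $O(h)$. The following lemma reduces it to $O(h^2)$ in one prescribed direction.

**Lemma 7.1.** *Take a regime of either kind on $[0,1]$, with trajectory $\mathbf z(\cdot)$, and a vector $p\in\mathbb R^d$. Let $\mathbf z(0)$ and $p$ belong to fixed bounded sets. For small $\epsilon$ there is a regime, of duration in $[1/3,2]$, that leads from $\mathbf z(0)$ to a point $\hat{\mathbf z}$ with*
$$|\hat{\mathbf z}-\mathbf z(1)|\le Ch,\qquad p\cdot(\hat{\mathbf z}-\mathbf z(1))\le Ch^2.\tag{7.1}$$
*It can be chosen either averaged and piecewise constant, or as an SP regime starting at any given point of $Y$.*

*Proof.* **Step 1: blocks.** Put $\mathbf z_j=\mathbf z(jh)$ and $p_k=p$. For $j=k-1,\dots,0$ define
$$\chi_j(u,y)=\big(\mathbf g(u,y,\mathbf z_j),\ \mathbf g_{\mathbf z}(u,y,\mathbf z_j)^Tp_{j+1}\big)\in\mathbb R^{2d},$$
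$$X_j=(\bar a_j,\bar b_j)=\int_{jh}^{(j+1)h}\!\!\int\chi_j\,d\mu(t)\,dt,\qquad p_j=p_{j+1}+\bar b_j .$$
The $p_j$ are bounded, so the $\chi_j$ are uniformly bounded and uniformly Lipschitz in $y$.

The *$j$-path* of a regime $\nu$ is $\Gamma(t)=\int_0^t\int\chi_j\,d\nu(s)\,ds$. Let $\mathcal C_j$ be the closed convex cone generated by $\{\int\chi_j\,d\mu:\mu\in W_0\}$. By Lemma 2.4 there is $\eta=C\epsilon$ with two properties:

* every increment of a $j$-path is within $\eta$ of $\mathcal C_j$;
* every point of $\mathcal C_j$ is within $\eta$ of the endpoint of the $j$-path of a regime of the required kind.

Define
$$E_j=\{V:\ \operatorname{dist}(X_j\pm V,\mathcal C_j)\le2\eta\ \text{ for both signs}\}.$$
This is a symmetric convex body. It lies in a ball of radius $Ch$, because the time coordinate of $X_j$ is $h$, and the norm on $\mathcal C_j$ is bounded by a multiple of that coordinate. The $j$-path $\Gamma_j$ of the $j$-th block of the given regime lies in $E_j$.

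For $V\in\frac12E_j$, choose a regime of the required kind whose $j$-path $\hat\Gamma_j$ ends within $3\eta$ of $X_j+V$. Its duration lies in $[h/3,2h]$. For each $t$, the point
$$\tfrac32X_j-\hat\Gamma_j(t)=\big(X_j+V-\hat\Gamma_j(t)\big)+\tfrac12(X_j-2V)$$
is within $5\eta$ of $\mathcal C_j$. Hence both $X_j-\frac15\hat\Gamma_j=\frac7{10}X_j+\frac15(\frac32X_j-\hat\Gamma_j)$ and $X_j+\frac15\hat\Gamma_j$ are within $2\eta$ of $\mathcal C_j$. Thus $\hat\Gamma_j$ lies in $5E_j$.

**Step 2: areas.** Let $\omega((a,b),(a',b'))=a\cdot b'-b\cdot a'$ and $\mathcal A(\Gamma)=\int\omega(\Gamma,d\Gamma)$.

By John's theorem [5], $E_j$ contains a centred ellipsoid whose dilation by $\sqrt{2d}$ contains $E_j$. Let its semiaxes be $r_1\ge\dots\ge r_{2d}$, along orthonormal vectors $e_1,\dots,e_{2d}$. Put
$$\gamma_j=\max_{i<l}\ r_l\,|\omega(e_i,e_l)|.$$
In these coordinates, integration by parts gives
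$$\mathcal A(\Gamma)=\sum_{i<l}\omega(e_i,e_l)\Big(\Gamma^i\Gamma^l\big|_{\rm end}-2\int\Gamma^l\,d\Gamma^i\Big).$$
Both paths have length $O(h)$ and satisfy $|\Gamma^l|\le5\sqrt{2d}\,r_l$. Therefore
$$|\mathcal A(\Gamma_j)|+|\mathcal A(\hat\Gamma_j)|\le C_1h\gamma_j,\tag{7.2}$$
where $C_1$ does not depend on $V$.

**Step 3: choice of the corrections.** Let $\rho=C_2h$, where $C_2\ge8dC_1$ is so large that every $E_j$ lies in the ball of radius $\rho$. Take a pair attaining $\gamma_j$, name its vectors $e,e'$ so that $\omega(e,e')\le0$, and let $r$ be the smaller of the two semiaxes. Let $O_j$ rotate their plane from $e$ towards $e'$ through the angle $r/(2\rho)$ and fix its orthogonal complement.

For $|\zeta_0|=\rho$, put
$$\zeta_{j+1}=O_j\zeta_j,\qquad V_j=(a_j,b_j)=\zeta_{j+1}-\zeta_j .$$
The vector $V_j$ lies in that plane and has length at most $r/2$, so $\pm V_j\in\frac12E_j$. The partial sums $(s_j,t_j)=\sum_{i<j}V_i=\zeta_j-\zeta_0$ have norm at most $2\rho$.

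When $\zeta_0/\rho$ runs through an orthonormal basis, so does $\zeta_j/\rho$. The average of $\omega(\zeta_j,V_j)$ over this basis is a normalized trace, equal to
$$\frac{\rho^2}d\sin\Big(\frac r{2\rho}\Big)\omega(e,e')\le-\frac{\rho\gamma_j}{4d}.$$
Fix a basis vector for which $\sum_j\omega(\zeta_j,V_j)$ is at most its average. Then
$$\sum_j\big(s_j\cdot b_j+\tfrac12a_j\cdot b_j\big)=\tfrac12\sum_j\omega(\zeta_j-\zeta_0,V_j)+\tfrac12s_k\cdot t_k\le-C_1h\sum_j\gamma_j+Ch^2.\tag{7.3}$$

**Step 4: comparison.** Fix a sign, and concatenate the regimes of Step 1 for $V=\pm V_j$. Let $\xi_j$ be the new state after $j$ blocks minus $\mathbf z_j$. Then
$$\xi_{j+1}-\xi_j=\pm a_j+O(h^2+h|\xi_j|).$$
By the discrete Gronwall lemma, $\xi_j=\pm s_j+\hat\xi_j$, where $\hat\xi_0=0$ and $|\hat\xi_{j+1}-\hat\xi_j|\le Ch^2$. This proves the first part of (7.1).

Consider a block that starts at $\mathbf z_j+\xi$, with $\xi=O(h)$, and whose $j$-path $\Gamma=(a(t),b(t))$ ends at $(a,b)$. Along it the state is $\mathbf z_j+\xi+a(t)+O(h^2)$. By Taylor's formula, the scalar product of $p_{j+1}$ with the increment of the state is
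$$p_{j+1}\cdot a+b\cdot\xi+\int a(t)\cdot db(t)+O(h^3).$$
The integral equals $\frac12a\cdot b+\frac12\mathcal A(\Gamma)$. Subtract the formula for the old block from that for the new one. Since $\eta=O(h^3)$ and $p_j=p_{j+1}+\bar b_j$, we get
$$\begin{aligned}p_{j+1}\cdot\xi_{j+1}-p_j\cdot\xi_j={}&\pm\ell_j\pm b_j\cdot\hat\xi_j+s_j\cdot b_j+\tfrac12a_j\cdot b_j\\&+\tfrac12\big(\mathcal A(\hat\Gamma_j)-\mathcal A(\Gamma_j)\big)+O(h^3),\end{aligned}$$
where $\ell_j=p_{j+1}\cdot a_j+\frac12(\bar a_j\cdot b_j+a_j\cdot\bar b_j)$ does not depend on the sign.

Choose the sign so that $\pm\sum_j\ell_j\le0$. Summation by parts gives $\sum_jb_j\cdot\hat\xi_j=O(h^2)$, because $t_j=O(h)$. Summing over $j$ and using (7.2) and (7.3), we obtain $p\cdot\xi_k\le Ch^2$. ∎

*Proof of (5.1).* We use two consequences of Assumption 2.2(ii).

First, the derivative of the averaged flow with respect to the initial state decays exponentially. By variation of constants, so does its Lipschitz constant. Hence the integral of $\tilde G$ along an averaged trajectory, as a function of the initial state, has a bounded Lipschitz gradient on bounded sets. The bounds are uniform in the control and the duration.

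Second, an averaged flow of duration at least $1/3$ multiplies the $A_2$-distance to $Z$ by at most a fixed factor less than one. Each step below differs from such a flow by $O(h)$. For small $\epsilon$, induction therefore keeps this distance below one, and Lemma 7.1 applies with uniform constants.

*Lower bound.* Define
$$\varphi(z)=\inf\int_0^T\big(\tilde G(\mu(t),z(t))-\tilde V\big)dt,$$
the infimum being over $T\ge0$ and piecewise constant averaged controls, with $z(0)=z$. Comparison with the periodic trajectory of the periodically extended control shows that $-C\le\varphi\le0$ on bounded sets. Taking a limit of gradients along a minimizing sequence, we find at each $z$ a bounded vector $q$ such that
$$\varphi(z')\le\varphi(z)+q\cdot(z'-z)+C|z'-z|^2 .$$

Take an SP solution starting in $Y\times Z$. Apply Lemma 7.1 on $[i,i+1]$ with $p=(q,1,-\tilde V)$, where $q$ corresponds to $z(i+1)$, and choose the new regime averaged. Let $\hat z,\hat I,\hat T$ be its endpoint, cost and duration. By the definition of $\varphi$ and by (7.1),
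$$\varphi(z(i))\le\hat I-\tilde V\hat T+\varphi(\hat z)\le\int_i^{i+1}(G-\tilde V)\,dt+\varphi(z(i+1))+Ch^2 .$$
Summation over $i$ gives $V^*(\epsilon)\ge\tilde V-Ch^2$.

*Upper bound.* Let $(\bar\mu,\bar z)$ be the periodic pair of Theorem 4.3. Let $z(t;i,z)$ be the solution of (2.2) with control $\bar\mu$ that equals $z$ at time $i$. The functions
$$\psi_i(z)=\int_i^\infty\big[\tilde G(\bar\mu(t),z(t;i,z))-\tilde G(\bar\mu(t),\bar z(t))\big]dt$$
are bounded, with bounded Lipschitz gradients, on bounded sets and uniformly in $i$.

Suppose that $u_\epsilon$ has been defined up to time $T_i$, where $T_0=0$, and has led to the slow state $z_i$. Apply Lemma 7.1 to the regime $\bar\mu(i+\cdot)$ started at $z_i$, with
$$p=\big(\nabla\psi_{i+1}(z(i+1;i,z_i)),\,1,\,-\bar V\big).$$
Choose an SP regime starting at the current fast state, and use it as $u_\epsilon$ on $[T_i,T_{i+1}]$. By (7.1) and the definition of $\psi_i$,
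$$\int_{T_i}^{T_{i+1}}(G-\bar V)\,dt+\psi_{i+1}(z_{i+1})\le\psi_i(z_i)+\int_i^{i+1}\big(\tilde G(\bar\mu,\bar z)-\bar V\big)dt+Ch^2 .$$
The partial sums of the integrals on the right are bounded, by periodicity, and $1/3\le T_{i+1}-T_i\le2$. Summation gives $J_\epsilon(u_\epsilon)\le\bar V+Ch^2$. Since $h^2\le4\epsilon^{2/3}$, this proves (5.1). ∎
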